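\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\RN}{RN}
\DeclareMathOperator{\ufp}{ufp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\alt}{alt}

\title{From Modeled to Actual Roundoff Errors:\\ Optimal Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roundoff analysis is usually carried out in the multiplicative model, where each operation may commit any relative error up to the unit roundoff. A lower bound in this model does not by itself say anything about an actual execution.

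We determine how large the gap can be, in the limit of large precision, for programs whose inputs and non-additive operations yield linearly independent functions. If no summand is reused, the largest actual error under rounding to nearest even is at least one third of the largest modeled error. This holds for every program size, every bracketing of the sums and every input box. It applies to dot products, Horner's rule, triangular solves, and LU and Cholesky factorizations.

If inputs and products that serve as summands may also serve as factors, the factor $3$ becomes $7$, and it becomes $9$ when quotients and square roots are allowed as well. All three factors are optimal. No finite factor exists if a value may be a summand twice or a partial sum may be reused.

The proof uses a three-coloring of the summation trees to build three executions, whose errors together dominate the model.
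\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

The usual way to analyze a floating-point program is to multiply each intermediate result by a factor $1+e_j$, with $|e_j|$ at most the unit roundoff $\eps$, and to let the $e_j$ vary freely \citep{Higham}. The first-order part of the resulting error is a linear form in the $e_j$, whose coefficients can be generated automatically \citep{Linnainmaa}. Let $l^\star$ be its largest absolute value over a box of inputs. Tools such as \texttt{FPTaylor} \citep{Solovyev} and \texttt{Real2Float} \citep{MCD} bound $l^\star$ from above. \citet{Magron} supplies converging lower bounds, so that $l^\star$ can be enclosed as tightly as desired.

Only the upper end of such an enclosure transfers directly to the machine, since the actual $e_j$ are functions of the input. For the first benchmark of \citet{Magron}, the modeled error reported there is at least $4.80\cdot10^{-13}$, while the largest actual error is $2.95\cdot10^{-13}$ (Example~\ref{ex:rigid} below). This article asks what a lower bound on $l^\star$ proves about the actual error. In particular, can one divide it by a constant that does not depend on the program?

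Lower bounds on actual errors are currently obtained in two ways. The first is testing, as in \texttt{s3fp} \citep{Chiang}, which does not guarantee how close it comes to the worst case. The second is to construct bad inputs for a specific algorithm. A bound is called \emph{asymptotically optimal} when such inputs approach it as the precision grows; see the survey of \citet{Boldo}. This has been done for complex multiplication by \citet{Brent}, and \citet{Jeannerod} automate the checking of candidate inputs. Sharp estimates for summation, with extremal inputs, are given by \citet{Mascarenhas} and \citet{Lange}. Even for $x^n$, the bad inputs of \citet{Graillat} are numerical examples for particular exponents and precisions. We know of no earlier lower bound on the actual error by a universal multiple of $l^\star$ for a general class of programs.

The closest general results are probabilistic. \citet{DV} and \citet{VD} show that the fixed-point rounding errors of nonresonant smooth maps become independent and uniform as the grid is refined. \citet{Dahlqvist} study the limit law of one floating-point rounding. We borrow the equidistribution principle of Diamond and Vladimirov to control products and other nonlinear operations. It does not apply to floating-point additions, whose errors are discrete and constrain each other. An addition may be forced to be exact. When it is not, its largest error occurs at a tie, and the result of a tie is even, which can make the next addition exact. The problem is to bound the combined effect of these constraints.

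\paragraph{Contributions.}
Let $E_p$ be the largest actual error in precision $p$. Under a linear independence assumption on the non-additive operations, we prove that
\[
\bigl(1/K-o(1)\bigr)\,l^\star\;\le\;E_p\;\le\;\bigl(1+o(1)\bigr)\,l^\star
\qquad (p\to\infty),
\]
and we find the best constant $K$ for each kind of reuse of summands.
\begin{center}
\begin{tabular}{llc}
\hline
reuse of summands & operations besides $\pm$ & best $K$\\
\hline
none & any analytic ones & $3$\\
inputs and products, as factors & $\times$ & $7$\\
non-sums, as operands of non-sums & $\times,\ /,\ \sqrt{\phantom{x}}$ & $9$\\
partial sums, as factors & $\times$ & $\infty$\\
inputs, as summands a second time & none & $\infty$\\
\hline
\end{tabular}
\end{center}
The constant $K$ depends neither on the size of the program nor on the box. The $o(1)$ terms depend on both, and we make the required precision explicit only for summation.

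Section~\ref{sec:background} states the problem and recalls equidistribution. Section~\ref{sec:main} proves the lower bounds. Section~\ref{sec:examples} treats standard algorithms and shows that the constants are optimal, using the programs listed in the appendix.

\section{FLOATING-POINT ARITHMETIC AND EQUIDISTRIBUTION}
\label{sec:background}

\subsection{Floating-Point Arithmetic and Problem Statement}

We use binary arithmetic with precision $p\ge2$ and unbounded exponents, and put $\eps:=2^{-p}$. Rounding to nearest with ties to even is denoted by $\RN$. For $y\ne0$, let $\ufp(y)$ be the power of two $\omega$ with $\omega\le|y|<2\omega$.

For a power of two $\omega$, let $R_\omega(y)$ be the multiple of $2\omega$ nearest to $y$, a tie going to the multiple of $4\omega$. The map $R_\omega$ is odd, it commutes with translations by $4\omega\Z$, and
\begin{equation}
\label{eq:RN}
\RN(y)=\eps\,R_\omega(y/\eps)\qquad\text{whenever }\ufp(y)=\omega .
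\end{equation}

\paragraph{Semantics.}
A program has nodes $1,\dots,m$, with exact values $v_1,\dots,v_m$ and output $f:=v_m$. The first $n$ nodes are the inputs, $v_i=x_i$. Every other node $j$ applies an operation $\phi_j$ to earlier nodes. Either it is a \emph{sum} $v_j=\pm v_a\pm v_b$, with \emph{summands} $a$ and $b$, or it is some other real-analytic operation, such as a product, a quotient or a square root. We write $S$ for the set of sums and $P$ for the set of all other nodes, inputs included. Changes of sign are exact and do not count as nodes. Coefficients count as inputs.

The input $\x$ ranges over a compact box $\X\subset\R^n$ with nonempty interior. We assume that the exact evaluation stays in the open domains of analyticity of the $\phi_j$ for all $\x\in\X$.

A program is \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item[(A1)] No nontrivial integer combination of the functions $v_j$, $j\in P$, is constant on $\X$.
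\item[(A2)] Each node occurs at most once as a summand.
\item[(A3)] A sum that occurs as a summand has no other use.
\end{itemize}
It has \emph{private summands} if, moreover, no summand of any kind has another use. Nodes that are not summands can be reused freely.

By (A2), the nodes form a forest in which the children of a sum are its two summands and the leaves are the nodes of $P$. Each sum is thus a signed sum of distinct nodes of $P$. By (A1), no $v_j$ is constant.

\paragraph{Modeled and actual errors.}
Let $d_{kj}(\x)$ be the derivative of $v_k$ with respect to an additive perturbation of node $j$, so that $d_{jj}=1$, and put $d_j:=d_{mj}$. The linear part of the modeled error is $l(\x,\e)=\sum_j d_j(\x)v_j(\x)e_j$. Its largest absolute value for $\x\in\X$ and $|e_j|\le\eps$ is $l^\star=\eps A^\star$, where
\[
A(\x):=\sum_{j=1}^m|d_j(\x)\,v_j(\x)|,\qquad A^\star:=\max_{\x\in\X}A(\x).
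\]

The actual execution computes $\tilde v_j:=\RN(y_j)$, where $y_j$ is $x_j$ for an input, and otherwise is $\phi_j$ applied to the computed operands. Its error and its largest error are
\[
r_p(\x):=\tilde v_m-f(\x),\qquad E_p:=\sup_{\x\in\X}|r_p(\x)|.
\]
The scaled local errors $\delta_j:=(\tilde v_j-y_j)/\eps$ satisfy $|\delta_j|\le\ufp(y_j)\le|y_j|$, with $\ufp(0):=0$. Taylor's formula gives, uniformly on $\X$ as $p\to\infty$,
\begin{equation}
\label{eq:taylor}
y_k=v_k+\eps\sum_{j<k}d_{kj}\delta_j+O(\eps^2),
\qquad
r_p=\eps\sum_{j=1}^m d_j\delta_j+O(\eps^2).
\end{equation}
Hence $\limsup_p E_p/\eps\le A^\star$. We seek an inequality in the other direction.

\subsection{Equidistribution at Large Precision}

The following standard fact plays the role of the nonresonance argument of \citet{DV}.

\begin{property}
\label{th:weyl}
Assume (A1). Let $G>0$ and let $\x$ be uniformly distributed in a ball contained in $\X$. As $p\to\infty$, the law of $(v_j(\x)/\eps \bmod G)_{j\in P}$ converges weakly to the uniform law on $(\R/G\Z)^P$.
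\end{property}

\begin{proof}
Let $g$ be a nontrivial integer combination of these $v_j$. It is analytic and nonconstant, so its gradient vanishes only on a null set. The law of $g(\x)$ is therefore absolutely continuous. By the Riemann--Lebesgue lemma, the mean of $\exp(2\pi i\,2^pg(\x)/G)$ tends to $0$. This is Weyl's criterion.
\end{proof}

\section{LOWER BOUNDS FOR ACTUAL ROUNDOFF ERRORS}
\label{sec:main}

Throughout this section the program is admissible. We first reduce the actual error to a finite optimization problem over the trailing bits of the computed values. We then construct three feasible points of this problem and compare their total value with $A$.

An interior point $\x$ of $\X$ is \emph{regular} if no $|v_j(\x)|$ is zero or a power of two. Since the $v_j$ are analytic and nonconstant, the regular points form an open set of full measure in $\X$. At a regular point, put $\omega_j:=\ufp(v_j(\x))$ and $G:=4\max_j\omega_j$.

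A \emph{pattern} at $\x$ is a vector $\beta\in\R^m$ such that
\[
\beta_j\in2\omega_j\Z\quad(j\in P),\qquad
\beta_j=R_{\omega_j}(\pm\beta_a\pm\beta_b)\quad(j\in S),
\]
with the summands and signs prescribed by the program. Its error at a sum $j$ is $t_j(\beta):=\beta_j-(\pm\beta_a\pm\beta_b)$. These errors depend only on $\beta$ modulo $G$, so they take finitely many values. Define
\begin{equation}
\label{eq:C}
C(\x):=\sum_{j\in P}|d_j(\x)|\,\omega_j+\max_\beta\sum_{j\in S}d_j(\x)\,t_j(\beta).
\end{equation}
The maximum is nonnegative because $0$ is a pattern. The $\omega_j$ are locally constant, so $C$ is continuous on the regular set.

\begin{lemma}
\label{th:local}
For every regular point $\x$ one has $\liminf_pE_p/\eps\ge C(\x)$. For almost every $\x\in\X$ one has $\limsup_p|r_p(\x)|/\eps=C(\x)$.
\end{lemma}

\begin{proof}
Fix a regular point $\x^0$, a pattern $\beta$ attaining the maximum in \eqref{eq:C} at $\x^0$, and $\eta\in(0,1)$. Put
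\[
t_j:=t_j(\beta)\quad(j\in S),\qquad
t_j:=(1-\eta)\,\omega_j\sgn d_j(\x^0)\quad(j\in P),
\]
and $\theta_k:=\beta_k-\sum_{j\le k}d_{kj}(\x^0)\,t_j$ for $k\in P$. Let $B$ be the ball of small radius $\rho$ around $\x^0$. Let $H_p$ be the set of $\x\in B$ such that $v_k(\x)/\eps$ is within $\rho$ of $\theta_k$ modulo $G$ for all $k\in P$.

We claim that, for $\rho$ small enough and $p$ large enough, every $\x\in H_p$ satisfies
\begin{equation}
\label{eq:steer}
\tilde v_k/\eps\equiv\beta_k\pmod G,\qquad \delta_k=t_k+O(\rho+\eps)\qquad(k=1,\dots,m),
\end{equation}
with implied constants depending only on the program and $\x^0$. By regularity $\ufp(y_k)=\omega_k$, so \eqref{eq:RN} applies at every node. We argue by induction on $k$.

If $k\in S$, then $y_k/\eps\equiv\pm\beta_a\pm\beta_b\pmod G$ exactly. Since $R_{\omega_k}$ commutes with translations by $G\Z$, we get \eqref{eq:steer} with $\delta_k=t_k$. If $k\in P$, then \eqref{eq:taylor} and the induction hypothesis give, modulo $G$,
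\[
y_k/\eps\equiv\theta_k+\sum_{j<k}d_{kj}(\x^0)\,t_j+O(\rho+\eps)=\beta_k-t_k+O(\rho+\eps).
\]
Here $\beta_k\in2\omega_k\Z$ and $|t_k|\le(1-\eta)\omega_k$. Once the remainder is smaller than $\eta\omega_k$, this number rounds to $\beta_k$ modulo $G$, and \eqref{eq:steer} follows.

By \eqref{eq:taylor} and \eqref{eq:steer},
\begin{equation}
\label{eq:onH}
r_p(\x)/\eps\ge C(\x^0)-O(\eta+\rho+\eps)\qquad(\x\in H_p).
\end{equation}
By Property~\ref{th:weyl}, $|H_p\cap B'|\to\kappa|B'|$ for every ball $B'\subseteq B$, where $|\cdot|$ is Lebesgue measure and $\kappa:=(2\rho/G)^{\#P}>0$. In particular $H_p$ is nonempty for all large $p$. Letting $\rho$ and then $\eta$ tend to $0$ proves the first assertion.

Let $H$ be the set of points that belong to infinitely many $H_p$. Then $|H\cap B'|\ge\kappa|B'|$ for every ball $B'\subseteq B$, so $H$ has full measure in $B$ by the Lebesgue density theorem. Given $\tau>0$, inequality \eqref{eq:onH} and the continuity of $C$ thus provide a neighborhood of each regular point in which $\limsup_p|r_p|/\eps\ge C-\tau$ almost everywhere. Countably many such neighborhoods cover the regular set, and $\tau$ is arbitrary. Hence $\limsup_p|r_p|/\eps\ge C$ almost everywhere.

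Conversely, let $\x$ be regular and $p$ large. Then $|\delta_j|\le\omega_j$ for all $j$. The vector $(\tilde v_j/\eps)_j$ is a pattern with errors $\delta_j$, and its negative is a pattern with errors $-\delta_j$. So \eqref{eq:taylor} gives $|r_p(\x)|/\eps\le C(\x)+O(\eps)$.
\end{proof}

We now fix a regular point and bound $C$ from below. Define powers of two $\gamma_j\ge\omega_j$ by
\[
\gamma_j:=\omega_j\quad(j\in P),\qquad
\gamma_j:=\max\{\omega_j,\min\{\gamma_a,\gamma_b\}\}\quad(j\in S).
\]
Informally, $2\gamma_j\eps$ is the spacing of the values that node $j$ can take. It exceeds the floating-point spacing after a cancellation.

Name the summands of each sum so that $\gamma_a\ge\gamma_b$. Every sum has exactly one of the following four types, and we attach a \emph{gain} $g_j$ to it.
\begin{center}
\begin{tabular}{clcc}
\hline
type & condition & $\gamma_j$ & $g_j$\\
\hline
I & $\gamma_b\ge\omega_j$ & $\gamma_b$ & $0$\\
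II & $\gamma_b=\omega_j/2$ and $\gamma_a\ge\omega_j$ & $\omega_j$ & $\omega_j$\\
III & $\gamma_b=\gamma_a=\omega_j/2$ & $\omega_j$ & $2\omega_j$\\
IV & $\gamma_b\le\omega_j/4$ & $\omega_j$ & $2\omega_j$\\
\hline
\end{tabular}
\end{center}
For $j\in P$ we put $g_j:=3\omega_j$.

\begin{lemma}
\label{th:color}
For any signs $\sigma_j\in\{\pm1\}$, $j\in S$, there are three patterns $\beta^1,\beta^2,\beta^3$ such that
\[
t_j(\beta^1)+t_j(\beta^2)+t_j(\beta^3)=\sigma_jg_j\qquad\text{for all }j\in S.
\]
Consequently, $3C\ge\sum_{j=1}^m|d_j|\,g_j$.
\end{lemma}

\begin{proof}
Color the forest with the colors $1,2,3$, from the roots down. Roots get color $1$. Both summands of a sum of type I get the color of that sum. The two summands of any other sum get the two colors that differ from the color of that sum, one each.

Fix a color $c$, and put
\[
\Lambda_j:=
\begin{cases}
2\gamma_j\Z&\text{if $j$ has color $c$,}\\
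4\gamma_j\Z&\text{otherwise.}
\end{cases}
\]
We construct $\beta=\beta^c$ from the roots down, keeping $\beta_j\in\Lambda_j$ and starting with $0$ at the roots. Let $j$ be a sum for which $\beta_j$ has been chosen. To \emph{load} a summand $k$ with $z\in\Lambda_k$ means to give $k$ the value $\pm z$ and the other summand the value $0$, in such a way that $\pm\beta_a\pm\beta_b=z$. We perform one of two steps.

\emph{Tie step.} Suppose that $j$ is not of type I, that $j$ does not have color $c$, and that $\omega_j\in\Lambda_k$ for some summand $k$. Then $\beta_j\in4\omega_j\Z$, so $z:=\beta_j-\sigma_j\omega_j$ belongs to $\Lambda_k$. Load $k$ with $z$. The number $z$ is a tie for $R_{\omega_j}$ and is rounded to $\beta_j$. The error is $\sigma_j\omega_j$.

\emph{Exact step.} In all other cases, load $b$ with $z:=\beta_j$. This is allowed: for type I we have $\Lambda_b=\Lambda_j$, and for the other types $\beta_j\in2\omega_j\Z\subseteq4\gamma_b\Z\subseteq\Lambda_b$. Since $z\in2\omega_j\Z$, the error is $0$.

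At the leaves, $\beta_j\in\Lambda_j\subseteq2\omega_j\Z$. So $\beta^c$ is a pattern.

It remains to count the colors $c$ for which the tie step occurs at $j$. For type I there is none. For type II, $\omega_j$ never belongs to $\Lambda_a$, and it belongs to $\Lambda_b$ exactly when $b$ has color $c$. This gives one color. For type III, the colors of $a$ and $b$ both qualify. For type IV, $\omega_j\in\Lambda_b$ for every $c$, so the two colors other than that of $j$ qualify. In each case the count is $g_j/\omega_j$.

For the last assertion, choose the signs so that $\sigma_jd_j=|d_j|$, and add the three lower bounds on $C$ that these patterns give in \eqref{eq:C}.
\end{proof}

A sum of type I has no gain, so its share of $A$ must be paid for by other nodes. This is done with the potential
\[
\psi_j:=2\gamma_j-|v_j|/2>0 .
\]

\begin{lemma}
\label{th:potential}
For $j\in P$ one has $g_j\ge|v_j|+\psi_j$. For a sum $j$ with summands $a,b$ one has $g_j+\psi_a+\psi_b\ge|v_j|+\psi_j$.
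\end{lemma}

\begin{proof}
The first inequality is equivalent to $|v_j|\le2\omega_j$. For the second, let $M$ be the largest of $|v_a|,|v_b|,|v_j|$. It equals the sum of the other two, so $2M=|v_a|+|v_b|+|v_j|$. The inequality is therefore equivalent to
\[
g_j+2\gamma_a+2\gamma_b\ge M+2\gamma_j .
\]
For types I and II we have $g_j+2\gamma_b=2\gamma_j$. We also have $\omega_a,\omega_b,\omega_j\le\gamma_a$, hence $M\le2\gamma_a$. For types III and IV we have $g_j=2\gamma_j$ and $M\le|v_a|+|v_b|\le2\gamma_a+2\gamma_b$.
\end{proof}

\begin{theorem}
\label{th:main}
Consider an admissible program, and let
\begin{itemize}
\item[(i)] $K=3$ if it has private summands;
\item[(ii)] $K=7$ if its operations are sums and products;
\item[(iii)] $K=9$ if its operations are sums, products, quotients and square roots.
\end{itemize}
Then $A\le KC$ at every regular point, and
\[
\frac{A^\star}{K}\;\le\;\liminf_{p\to\infty}\frac{E_p}{\eps}\;\le\;\limsup_{p\to\infty}\frac{E_p}{\eps}\;\le\;A^\star .
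\]
Moreover, almost every $\x\in\X$ satisfies $\limsup_p|r_p(\x)|/\eps\ge A(\x)/K$.
\end{theorem}

\begin{proof}
The function $A$ is continuous and the regular points are dense. By Lemma~\ref{th:local}, it is enough to prove $A\le KC$ at a regular point.

For a summand $k$, let $\pi(k)$ be the sum that uses it. Multiply the inequality of Lemma~\ref{th:potential} at node $j$ by $|d_j|$, and add over all $j$. Drop the nonnegative terms $|d_j|\psi_j$ of the roots. With Lemma~\ref{th:color}, this gives
\begin{equation}
\label{eq:loss}
3C\ge A-D,\qquad D:=\sum_{k\text{ summand}}\bigl(|d_{\pi(k)}|-|d_k|\bigr)\psi_k .
\end{equation}
By the chain rule and (A2),
\begin{equation}
\label{eq:chain}
d_k=\pm d_{\pi(k)}+\sum_w d_w\,\partial\phi_w .
\end{equation}
Here the sum runs over the occurrences of $k$ as an operand of a node $w\in P$, and $\partial\phi_w$ is the partial derivative with respect to that operand. In case (i) there is no such occurrence. Then $D=0$ and $A\le3C$.

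In cases (ii) and (iii), put $\mu_j:=|v_j|/\omega_j\in(1,2)$. By (A3), only summands $k\in P$ contribute to $D$, and for them $\psi_k=|v_k|\,(2/\mu_k-1/2)$. For a product, a quotient or a square root one has $|v_k\,\partial\phi_w|\le|v_w|=\mu_w\omega_w$. Thus \eqref{eq:chain} yields
\[
D\le\sum_{w\in P,\ w>n}|d_w|\,\omega_w\,F_w,\qquad
F_w:=\mu_w\sum_{k\text{ operand of }w}\Bigl(\frac2{\mu_k}-\frac12\Bigr).
\]
Operands are counted with multiplicity. We have included all operands of $w$, which only adds positive terms.

There are at most two operands, so $F_w\le2\cdot2\cdot\frac32=6$. If $w$ is the product of nodes $a$ and $b$, then $\mu_w\le\mu_a\mu_b$, and
\[
F_w\le2\mu_a+2\mu_b-\mu_a\mu_b=4-(2-\mu_a)(2-\mu_b)\le4 .
\]
Since $\sum_{w\in P}|d_w|\omega_w\le C$, we obtain $D\le4C$ in case (ii) and $D\le6C$ in case (iii). The result follows from \eqref{eq:loss}.
\end{proof}

By Fubini's theorem, the last assertion also covers programs with fixed coefficients, for almost every choice of these coefficients.

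\paragraph{Computational considerations.}
Any lower bound on $A^\star$ is, after division by $K$, a lower bound on $\liminf_pE_p/\eps$. For polynomial programs this applies to the generalized eigenvalue hierarchy and to the robust hierarchy of \citet[Problems (5) and (8)]{Magron}, provided that exact sign changes carry no error variable.\footnote{We do not use the reformulation of Problem (8) as the single semidefinite program (9) of that article. It treats a diagonal perturbation as a full one and can return a larger value. For $l=e_1+2e_2$, $|e_j|\le1$, order $0$ on $[0,1]$ and factors $\mathbf R^j=1$, $\mathbf L^j=j/2$, it returns $\min_{\tau>0}(5\tau/4+2/\tau)=\sqrt{10}>3$.}

For a program made of sums only, the required precision is explicit. Let $\x^0$ be regular and $\bar\omega:=\max_j\omega_j$. Suppose that every $|v_j(\x^0)|$ is farther than $3n\bar\omega\eps$ from both $\omega_j$ and $2\omega_j$, and that $\X$ contains the cube of radius $3\bar\omega\eps$ around $\x^0$. With the notation of the proof of Lemma~\ref{th:local}, let $\tilde v_i$ be the point of $\eps(\beta_i+G\Z)$ nearest to $x^0_i$, and take $x_i:=\tilde v_i-\eps t_i$. Each $\tilde v_i$ is within $2\bar\omega\eps$ of $x_i^0$, and each sum errs by at most $\bar\omega\eps$. By induction, every $y_j$ is within $3n\bar\omega\eps$ of $v_j(\x^0)$ and the pattern is reproduced. As \eqref{eq:taylor} has no remainder here, we get $E_p\ge\eps C(\x^0)\ge\eps A(\x^0)/3$.

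\section{EXAMPLES AND DISCUSSION}
\label{sec:examples}

\subsection{Standard Algorithms and Benchmarks}

\begin{property}
The following programs are admissible and have private summands, for any bracketing of their sums, any choice of one output entry, and any box on which the pivots are nonzero (positive for Cholesky): summation, dot products, Horner's rule, triangular substitution, LU factorization with a fixed pivot order, and Cholesky factorization. Hence $K=3$ applies to all of them.
\end{property}

\begin{proof}
In these programs each summand is used once, so only (A1) needs checking. For sums and dot products, the nodes of $P$ are distinct monomials. In Horner's rule, each product contains a monomial, the latest coefficient times $x$, that occurs in no earlier node of $P$.

For substitution in $Ty=b$, use $(T,y)$ as coordinates. The nodes of $P$ are the distinct monomials $t_{ik}$, $y_i$ and $t_{ik}y_k$ with $k<i$, together with the inputs $b_i$. Each $b_i$ contains the monomial $t_{ii}y_i$, which occurs in no other node of $P$.

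For LU factorization, use the entries of the factors as coordinates. The operations in $P$ give the distinct monomials $l_{ij}$ and $l_{ik}u_{kj}$ with $k<\min\{i,j\}$. The input in position $(i,j)$ is the only node of $P$ that contains $u_{ij}$ (if $i\le j$) or $l_{ij}u_{jj}$ (if $i>j$). For Cholesky factorization the monomials are $r_{ij}$ and $r_{ki}r_{kj}$ with $k<i\le j$, and the input in position $(i,j)$ is the only node of $P$ that contains $r_{ii}r_{ij}$. Discarding the nodes that are not needed for the chosen output preserves all the conditions.
\end{proof}

Among the benchmarks of \citet{Magron}, \texttt{kepler0} falls under case (ii) of Theorem~\ref{th:main}. The programs \texttt{kepler1} and \texttt{kepler2} violate (A2) and are not covered. The next example shows that ties of the kind used above can be arranged in double precision.

\begin{example}
\label{ex:rigid}
The benchmark \texttt{rigidBody1} evaluates $-x_1x_2-2x_2x_3-x_1-x_3$ from left to right on $[-15,15]^3$. Take $p=53$ and treat the doubling as exact. Every term of $A$ is largest at $(15,15,15)$, which gives $A^\star=4125$. The roundings of the inputs, the two products and the three sums give the usual upper bound
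\[
E_{53}\le\bigl(8\,(16+45+31)+(128+256)+3\cdot512\bigr)\eps=2656\,\eps .
\]
Put $\xi:=16\eps$, $x_1=x_3=15-32.5\,\xi$ and $x_2=15-120.5\,\xi$. These round to $15-32\xi$ and $15-120\xi$. In absolute value, the computed products are $225-2272\xi$ and $450-4544\xi$. The three sums are ties, with results $675-6784\xi$, $690-6784\xi$ and $705-6784\xi$. The exact value has modulus $705-6950\xi+11748.75\,\xi^2$. The error is thus $2656\,\eps-11748.75\,\xi^2$, and $E_{53}\approx2.9488\cdot10^{-13}$.
\end{example}

\subsection{Optimality of the Constants}

\begin{theorem}
\label{th:sharp}
In each of the three cases of Theorem~\ref{th:main}, the inequality $\liminf_pE_p/\eps\ge A^\star/K$ fails for some program and box if $K$ is replaced by a smaller constant. If any one of (A1), (A2), (A3) is dropped, it fails for every finite $K$, even for programs made of sums and products.
\end{theorem}

\begin{proof}
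A multiple of $2\omega\eps$ of modulus at most $2\omega$ is a floating-point number. So a sum is exact if its computed summands are multiples of $2\omega\eps$ and its result has modulus at most $2\omega$. Let $Z$ be a set of sums that are exact on all of $\X$ for large $p$. By \eqref{eq:taylor},
\begin{equation}
\label{eq:upper}
\limsup_pE_p/\eps\le\max_{\X}\sum_{j\notin Z}|d_j|\,w_j ,
\end{equation}
where one may take $w_j=|v_j|$, or $w_j=\omega$ if $|v_j|<2\omega$ on $\X$.

The appendix applies \eqref{eq:upper} to six programs, four of which have a size parameter $N$. For each $N$, suitable boxes give the following bounds, up to an arbitrarily small additive term.
\begin{center}
\begin{tabular}{clcc}
\hline
program & class & $A^\star$ at least & $\limsup_pE_p/\eps$ at most\\
\hline
\texttt{P3} & case (i) & $3N-2$ & $N$\\
\texttt{P7} & case (ii) & $7N-4$ & $N+O(1)$\\
\texttt{P9} & case (iii) & $9N/2-1$ & $N/2+O(1)$\\
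\texttt{Q1} & only (A1) fails & $2$ & $0$\\
\texttt{Q2} & only (A2) fails & $1$ & $0$\\
\texttt{Q3} & only (A3) fails & $3N/2$ & $2$\\
\hline
\end{tabular}
\end{center}
For \texttt{Q1} and \texttt{Q2} the error is exactly zero. For the other programs, let $N\to\infty$.
\end{proof}

The program \texttt{P3} relies on cancellation. The constant $3$ is also approached by positive sums, for a different reason.

\begin{example}
\label{ex:pairwise}
Add $2^h$ inputs by pairwise summation, on a small box just below $(2,\dots,2)$. Then $A^\star$ is close to $2^{h+1}(h+1)$. A sum at height $k$ is either exact or a tie with error $\pm2^k\eps$, and it is exact if both of its summands are ties. So the proportion $\tau_k$ of ties at height $k$ satisfies $\tau_k\le2(1-\tau_{k-1})$ for $k\ge2$. Adding these inequalities gives $3\sum_k\tau_k\le2h+1$. Hence $E_p/\eps\le2^h(2h+4)/3$, and the ratio tends to $3$ as $h\to\infty$.
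\end{example}

\paragraph{Floating-point inputs.}
If the inputs are not rounded, one subtraction can be exact on a whole box, and no finite factor exists in general. However, case (i) remains valid when no input is a summand, as for dot products, with the terms $j\le n$ omitted from $A$. Indeed, replacing $\x$ by $\RN(\x)$ in the proof of Lemma~\ref{th:local} leaves the execution unchanged and removes these terms from \eqref{eq:taylor}. In the proof of Theorem~\ref{th:main}, one then adds the inequalities for $j>n$ only.

\paragraph{Ties away from zero.}
With the other round-to-nearest mode of IEEE 754, the best constant in case (i) is $4$. At node $j$, ties now go in the direction of $\sgn v_j$. This rounding still commutes with translations by $G\Z$, so Lemma~\ref{th:local} holds with the maximum in \eqref{eq:C} taken over absolute values. (If the maximizing sum is negative, reverse the signs of the $t_j$, $j\in P$.)

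Build two patterns $\beta^+$ and $\beta^-$ as in Lemma~\ref{th:color}, with $\Lambda_j=2\gamma_j\Z$ for all $j$. At a sum that is not of type I, one has $\omega_j\in\Lambda_b$, so loading $b$ with $\beta_j-\omega_j\sgn v_j$ produces the error $\omega_j\sgn v_j$. Do this in the pattern whose sign is that of $d_jv_j$, and use the exact step everywhere else. Then
\[
2C\ge2\sum_{j\in P}|d_j|\omega_j+\sum_{j\in S\text{ not of type I}}|d_j|\omega_j ,
\]
so $4C\ge\sum_j|d_j|g_j\ge A$ by Lemma~\ref{th:potential}.

For optimality, subtract two copies of the sum in Example~\ref{ex:pairwise}, on separate inputs. The subtraction is exact and all other sums have nonnegative errors. Thus $E_p/\eps\le2^h(h+2)$, while $A^\star$ is close to $2^{h+2}(h+1)$.

\section{CONCLUSION AND PERSPECTIVES}

For admissible programs, enclosures of the modeled error yield enclosures of the actual error at large precision. The loss is a factor $3$, $7$ or $9$, according to how summands are reused, and none of these factors can be improved. For such programs, no refinement of the rounding model can lower the first-order bound by more than this factor.

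Two limitations remain. Outside summation, our proof gives no explicit precision beyond which the lower bound holds, so it does not certify a bound in double precision for a given program. Coefficients are treated as inputs, so special values such as small integers are not covered. It would also be useful to find conditions on programs such as \texttt{kepler1}, which add the same variable several times, that restore a bounded factor.

\section*{APPENDIX: EXTREMAL PROGRAMS}

Let $N$ be even. We write $\alt(w_i):=-w_1+w_2-\dots+w_N$ and $\alt(z;w_i):=z-w_1+w_2-\dots+w_N$, both evaluated from left to right. For \texttt{P3}, \texttt{P7}, \texttt{P9} and \texttt{Q3}, the box is a small one around the stated center. Limits are taken by shrinking the box to its center and then letting $\eta\downarrow0$. In these four programs, (A1) holds because each product or quotient contains a monomial, possibly with a negative exponent, found in no other node of $P$.

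\begin{itemize}
\item[\texttt{P3}] $f=\alt(x_i)$, with center $x_i=2-\eta$.

The computed inputs are multiples of $2\eps$ and all partial sums have modulus less than $2$, so all sums are exact. The bound \eqref{eq:upper} is $N$. In the limit, $N/2-1$ of the sums have modulus $2$ and the others vanish. Hence $A\to2N+(N-2)$.

\item[\texttt{P7}] $f=\alt(x_iy_i)-\alpha\,\alt(z;x_i)-\alpha'\alt(y_i)$, with center $x_i=1+\eta$, $y_i=2-4\eta$, $z=2-\eta$, $\alpha=2$, $\alpha'=1$.

The terms of the three alternating sums lie in $(1,2)$ and their partial sums have modulus less than $2$. So these sums are exact. The derivatives of $f$ with respect to $x_i$ and $y_i$ are $\pm(y_i-\alpha)$ and $\pm(x_i-\alpha')$, and they tend to $0$. Each product $x_iy_i$ contributes $1$ to \eqref{eq:upper}. The seven remaining nodes ($z$, $\alpha$, $\alpha'$, two products and two sums) contribute $O(1)$.

In the limit, the products $x_iy_i$ contribute $2N$ to $A$. The first and third alternating sums contribute $N-2$ each. The second has partial sums $1,2,1,2,\dots$ and weight $2$, so it contributes $3N$. The total is $7N-4$.

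\item[\texttt{P9}] $f=\alt(x_i/y_i)-\alpha\,\alt(z;x_i)+\alpha'\alt(z';y_i)$, with center $x_i=1+\eta$, $y_i=1+2\eta$, $z=z'=2-\eta$, $\alpha=\alpha'=1$.

The quotients lie in $(1/2,1)$ and their partial sums have modulus less than $1$, so the first alternating sum is exact. The other two are exact as in \texttt{P7}. The derivatives $\pm(1/y_i-\alpha)$ and $\pm(\alpha'-x_i/y_i^2)$ tend to $0$. Each quotient contributes $1/2$ to \eqref{eq:upper}, and the eight remaining nodes contribute $O(1)$.

In the limit, the quotients contribute $N$ to $A$, and the alternating sums contribute $N/2-1$, $3N/2$ and $3N/2$. The total is $9N/2-1$.

\item[\texttt{Q1}] $f=xy-xy$ on $[1,2]^2$, with two product nodes.

The output is always $0$, and each product contributes $xy\ge1$ to $A$.

\item[\texttt{Q2}] $f=((x-y)+y)-x$ on $[1,2]^2$.

All three sums are exact and the output is always $0$. The second sum contributes $x\ge1$ to $A$.

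\item[\texttt{Q3}] $f=(z+q_1+\dots+q_N)-(q_1w_1+\dots+q_Nw_N)$, where each $q_i:=x_i-y_i$ is computed once, with center $x_i=y_i=z=3/2$, $w_i=1$.

The $q_i$ and the sums in the first bracket are exact, since all their computed summands are multiples of $2\eps$ and all their results have modulus less than $2$. The sums in that bracket contribute $3N/2$ to $A$ in the limit. The derivatives with respect to $x_i$, $y_i$ and $w_i$ tend to $0$, and so do the values of the products and sums in the second bracket. Only $z$ and the last subtraction remain in \eqref{eq:upper}, and each contributes $1$.
\end{itemize}

\end{document}
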